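# Deciding Feasibility of State and Input Constrained Adaptive Control up to a Margin Is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a continuous-time, multi-input linear time-invariant (LTI) plant can be kept within Euclidean state and input bounds from a given initial state. The plant has a constant, norm-bounded, matched unknown parameter and unmatched bounded disturbances. For rational data, we give a finite condition that is sufficient for the existence of a deterministic causal state-feedback controller, and necessary up to any prescribed relative margin. Our main result is that deciding feasibility up to a margin is EXPSPACE-complete. Hardness holds for a small fixed margin, independent of the dimension, even when every plant is feasible once its parameter is known. Hence, without any complexity assumption, every sufficient condition checkable in polynomial space rejects some instances that are feasible with this margin. We also construct feasible instances of order $n$ on which every continuous finite-dimensional controller needs at least $2^{cn}$ states.

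## I. Introduction

An adaptive controller with hard state and input limits must respect them while it is still learning the plant. The designer therefore needs to know whether the limits, the disturbance bound and the parameter uncertainty are compatible at all.

Barrier Lyapunov functions [2], adaptive laws for saturated actuators [3], and adaptive and dual predictive control [4], [5] give sufficient conditions tied to particular designs. Ghosh and Bhasin [1] ask, for model reference adaptive control (MRAC), for a verifiable relation among the bounds that certifies the existence of an admissible policy. They propose a linear inequality and note that it is not necessary. Necessary and sufficient conditions are available for a specific governor acting on a known plant [6]. Exact minimax adaptive controllers are known for scalar and fully actuated problems [7], [8]. Saligrama [9] shows that safety can force a controller to commit before it has enough information.

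Many robust control problems are NP-hard [10], and pursuit among obstacles is EXPTIME-hard [11]. The work closest to ours is that of van der Vegt, Jansen and Junges [12]. They prove PSPACE-completeness and an exponential memory bound for an explicitly listed family of finite Markov decision processes. Their lower bounds use freely chosen transition tables. In the setting of [1], the dynamics are linear and time-invariant, every constraint set is a ball, and the unknown matrix is unstructured. We know of no earlier complexity classification for this setting.

Our contributions, for multi-input plants with rational data and a given initial state, are the following.

1. We give a feasibility condition that is sufficient, and necessary up to any prescribed margin, together with a sampled-data adaptive controller (Theorem 1).
2. We prove that deciding feasibility up to a margin is EXPSPACE-complete, even for a small constant margin (Theorem 2). The same problem is in EXPTIME if the parameter is known or varies arbitrarily in time.
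3. We prove that continuous adaptive controllers can require exponential dynamic order, although each plant alone needs only a time-varying affine feedback (Theorem 3).

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and identify $\mathbb C^p$ with $\mathbb R^{2p}$. Numbers are encoded in binary. EXPTIME and EXPSPACE consist of the problems solvable in time and space $2^{\mathrm{poly}(\text{input length})}$, respectively.

## II. Problem Formulation

Consider the plant
$$\dot x=Ax+Bu+d,\qquad x(0)=x_0, \tag{1}$$
with measured state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The matrix $B$ is known and has full column rank. The disturbance is any Lebesgue measurable function with $\|d(t)\|\le\bar d$. We use the uncertainty model of [1].

**Assumption 1.** $A=A_K:=A_r-BK$, where $A_r$ is known and Hurwitz, and $K$ is constant and unknown.

**Assumption 2.** $\|K\|\le\bar K$, where $\bar K$ is known.

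**State Constraint:** $\|x(t)\|\le\bar{\mathcal X}$ for all $t\ge0$.

**Input Constraint:** $\|u(t)\|\le\bar{\mathcal U}$ for almost all $t\ge0$.

A *controller* is a deterministic causal map from state histories to inputs. For each allowed $(K,d)$, the closed loop must have exactly one solution, called a *run*, on every interval $[0,t]$. The controller is *admissible* if all runs satisfy both constraints.

We will use the following consequence of uniqueness. Suppose a run on $[0,t]$ satisfies
$$\|\dot x-A_{K'}x-Bu\|\le\bar d\quad\text{a.e.} \tag{2}$$
for another allowed $K'$. Then it is also a run of plant $K'$, and it can be continued with that plant and any allowed disturbance.

An *instance* is a rational tuple $\mathcal I=(A_r,B,x_0,\bar{\mathcal X},\bar{\mathcal U},\bar d,\bar K)$ with $\bar{\mathcal X},\bar{\mathcal U},\bar d>0$ and $\bar K\ge0$. It is *feasible* if an admissible controller exists. Let $\mathcal I[\varepsilon,\Gamma]$ be the instance with the four bounds replaced by
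$$(1-\varepsilon)\bar{\mathcal X},\qquad(1-\varepsilon)\bar{\mathcal U},\qquad\Gamma\bar d,\qquad\Gamma\bar K .$$

**Problem FEAS.** Given $\mathcal I$ and a rational $\varepsilon\in(0,1)$, answer "yes" if $\mathcal I[\varepsilon,1+\varepsilon]$ is feasible and "no" if $\mathcal I$ is infeasible. Otherwise either answer is allowed.

**Remark 1.** The state constraint already bounds the tracking error relative to any bounded reference. We impose no further tracking requirement.

**Remark 2.** The condition proposed in [1] holds whenever $\bar{\mathcal U}$ is large enough, so as stated it cannot be sufficient. Take $A=A_r=-I_2$, $B=(1,0)^T$, $x_0=0$, zero reference and $d=(0,2\bar{\mathcal X})^T$. The second state tends to $2\bar{\mathcal X}$ under every input. We use no result of [1].

## III. Proposed Methodology

The design combines a set-valued information state [13] with a discretization that is complete up to a margin, as in [14]. The recursion over unfalsified models follows [12].

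### A. Sampled-Data Controller Design

Fix a period $h>0$, and let $[x]$ be a nearest point of $h^2\mathbb Z^n$ to $x$. Define
$$\begin{aligned}
\mathcal Z&=\{z\in h^2\mathbb Z^n:\|z\|\le(1-\varepsilon/2)\bar{\mathcal X}\},\\
\mathcal V&=\{\hat u\in h\mathbb Z^m:\|\hat u\|\le\bar{\mathcal U}\},\\
\mathcal K&=\{K\in h\mathbb Z^{m\times n}:\|K\|\le(1+\varepsilon)\bar K\}.
\end{aligned}$$
For $\mathcal S\subseteq\mathcal K$, the parameters consistent with a transition from $z$ to $z'$ are
$$\mathcal S[z,\hat u,z']=\{K\in\mathcal S:\|(z'-z)/h-A_Kz-B\hat u\|\le(1+\varepsilon/2)\bar d\}.$$

Consider pairs $(z,\mathcal S)$ with $z\in\mathcal Z$ and $\emptyset\ne\mathcal S\subseteq\mathcal K$. Call a set of pairs *invariant* if each of its pairs has an input $\hat u\in\mathcal V$ with this property: for every $z'\in h^2\mathbb Z^n$ with $\mathcal S[z,\hat u,z']\neq\emptyset$, the pair $(z',\mathcal S[z,\hat u,z'])$ is in the set. Unions of invariant sets are invariant, so there is a largest one, $\Psi$.

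The controller starts from $\mathcal S_0=\mathcal K$. At time $jh$ it reads $z_j=[x(jh)]$ and holds an input $\hat u_j$ having the above property for $(z_j,\mathcal S_j)\in\Psi$. It then sets $\mathcal S_{j+1}=\mathcal S_j[z_j,\hat u_j,z_{j+1}]$.

### B. Feasibility Condition

**Theorem 1.** From $\mathcal I$ and $\varepsilon$, one can compute in polynomial time a rational $h>0$ for which the condition

**C:** $([x_0],\mathcal K)\in\Psi$

has the following properties.

- **P1:** If C holds, the controller above is admissible for $\mathcal I$.
- **P2:** If $\mathcal I[\varepsilon,1+\varepsilon]$ is feasible, then C holds.
- **P3:** C can be decided in exponential space.

*Proof.* Here the constants in $O(\cdot)$ are bounded by a fixed polynomial in $n,m,\|A_r\|,\|B\|$ and the four bounds. Choose $h$ so that each $O(h)$ error below is at most $\frac\varepsilon2\min\{1,\bar{\mathcal X},\bar{\mathcal U},\bar d\}$. If $\bar K>0$, require also $\sqrt{mn}\,h\le\varepsilon\bar K$. Polynomially many bits suffice.

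*P1.* Round the true parameter to $K'\in\mathcal K$. Suppose $(z_j,\mathcal S_j)\in\Psi$ and $K'\in\mathcal S_j$. During the next period $\|x-z_j\|=O(h)$, so both constraints hold. The vector $(z_{j+1}-z_j)/h-A_{K'}z_j-B\hat u_j$ differs from the average disturbance by $O(h)$. Hence $K'\in\mathcal S_{j+1}$ and $(z_{j+1},\mathcal S_{j+1})\in\Psi$.

*P2.* Fix an admissible controller for $\mathcal I[\varepsilon,1+\varepsilon]$. Start from $z_0=[x_0]$, $\mathcal S_0=\mathcal K$ and $\hat u_0=0$. We choose the later inputs causally so that $z_j\in\mathcal Z$ along every lattice sequence with $\mathcal S_j\ne\emptyset$. The pairs reached then form an invariant set.

Inductively, we maintain a run of the fixed controller on $[0,jh]$ with two properties. Every $K\in\mathcal S_j$ satisfies (2) with bound $(1+\varepsilon)\bar d$, and
$$r_j:=x(jh)-z_j-hB\hat u_j\quad\text{satisfies}\quad\|r_j\|\le C_0h^2.$$
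Take $h\le1/C_0$. Then $\|x(jh)-z_j\|=O(h)$ with a constant independent of $C_0$. Since $\|x(jh)\|\le(1-\varepsilon)\bar{\mathcal X}$, we have $z_j\in\mathcal Z$.

Given $z_{j+1}$, choose $K'\in\mathcal S_{j+1}$ and put $D_j=(z_{j+1}-z_j)/h-B\hat u_j$. Continue the run for one period with plant $K'$ and the constant disturbance $D_j-A_{K'}z_j-r_j/h$. Its norm is at most $(1+\varepsilon/2)\bar d+C_0h\le(1+\varepsilon)\bar d$. The constraints therefore hold, and $\|x-z_j\|=O(h)$ throughout the period. For any $K\in\mathcal S_{j+1}$,
$$\dot x-A_Kx-Bu=D_j-A_Kz_j-r_j/h+(A_{K'}-A_K)(x-z_j),$$
which also has norm at most $(1+\varepsilon)\bar d$. Integration gives
$$x((j+1)h)=z_{j+1}+B\int_{jh}^{(j+1)h}u\,dt+O(h^2).$$
Round the average of $u$ over this period to $\hat u_{j+1}\in\mathcal V$. Then $r_{j+1}=O(h^2)$ with a constant independent of $C_0$. Taking $C_0$ larger than this constant and $\sqrt n$ closes the induction.

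*P3.* To compute $\{z:(z,\mathcal S)\in\Psi\}$, start with $\mathcal Z$ and repeatedly delete points that have no suitable input. Answer membership queries for proper subsets of $\mathcal S$ recursively. Only exponentially many successors $z'$ are possible. The recursion has depth at most $|\mathcal K|$, and each level uses exponential space. ∎

**Special Case 1: Known plant.** If $\bar K=0$, there is no recursion and the test takes exponential time.

**Special Case 2: Time-varying parameter.** If $K(t)$ varies arbitrarily in the ball, reset $\mathcal S_j$ to $\mathcal K$ at every step. In P1, round the average of $K(t)$ over the period. In P2, the parameter may now change between periods. This test also takes exponential time.

## IV. Feasibility Analysis

We now show that the problem is hard for exponential space. The controller is forced to play a Boolean game of exponential length, in which each literal is assigned a direction in parameter space.

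Making a literal true excites the plant in its direction and reveals that component of the parameter, up to the disturbance level. To pass the test of a clause, the controller must predict the component belonging to one of its literals. Since exponentially many directions can be nearly orthogonal, what the controller has learned acts as an exponentially large memory.

### A. A Boolean Game with Delay

The game has a delay $W\ge2$ and a deadline $N_0$. In each round $i=0,1,\dots$, an opponent chooses a bit $\mathsf O_i$, and then a player chooses a fixed number of bits. The literals of a round are these bits, their negations, and two timers. The timer $\mathsf S_i$ is true only for $i=0$. The timer $\mathsf E_i$ is true only for $0\le i\le N_0$.

A *rule* $\Phi$ is a fixed finite list of clauses in the literals of rounds $i$, $i-1$ and $i-W$. All literals of negative rounds, negated or not, count as false. The player fails in round $i$ if a clause has no true literal.

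**Lemma 1.** There are a rule $\Phi$, an EXPSPACE-complete language $\mathcal L$, and a polynomial-time map from words $\mathsf s$ to integers $W$, with the following properties. If $\mathsf s\in\mathcal L$, the player can avoid failure forever when $N_0=W$. Otherwise, for every $N_0$, the opponent can force a failure in the first $N_0+W^4$ rounds.

*Proof.* EXPSPACE equals alternating time $2^{\mathrm{poly}}$ [15]. Take a one-tape alternating machine with binary branching that decides a complete language in this time. Following an idea of [16], we encode the input in the tape length. Let $W$ have binary expansion $1\mathsf s10^k$, where $k$ is polynomial and $W$ is large and exceeds twice the running time.

A fixed machine $\mathcal M$, started on a blank circular tape of $W+2$ cells, counts the cells, recovers $\mathsf s$ and runs the first machine. Each branch reaches its final state in $O(W^2\log W)$ steps and stays there. We regard the head and its state as part of the scanned symbol.

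The player's bits encode a flag, idle or active, and three symbols $(\tau_i,\tau_i',\tau_i'')$. Two kinds of round are permitted.

- *Idle.* $\mathsf E_i$ is true, and either $\mathsf S_i$ is true or round $i-1$ is idle. The three symbols are blank, and $\tau_i''$ carries the head in its initial state.
- *Active.* Rounds $i-1$ and $i-W$ exist. The three symbols are obtained from $(\tau_{i-1}',\tau_{i-1}'',\tau_{i-W})$ by one transition if the middle symbol carries the head, and by copying otherwise. Universal transitions follow $\mathsf O_i$, existential ones are free, and the rejecting state is forbidden.

This is a fixed disjunction of conjunctions of literals. An active case specifies bits of rounds $i-1$ and $i-W$, so it is false if either round is negative. Distributivity gives $\Phi$.

Before any failure, the idle rounds form an initial segment of length at most $N_0+1$, and at least $W$ of them precede any active round. From then on, the cyclic word $\tau_{i-W+1}\cdots\tau_i\tau_i'\tau_i''$ is the tape of $\mathcal M$. The machine makes a step at least once every $W+2$ rounds. If $\mathcal M$ accepts, the player idles for $W$ rounds and then follows an accepting strategy. Otherwise the opponent forces rejection within $O(W^3\log W)$ active rounds. ∎

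We also need a standard type of small-bias set; compare [17].

**Lemma 2.** Fix $\delta>0$. Given $N'\ge2$, one can compute, in time polynomial in $\log N'$, a perfect square $p$ and rationals $\omega_1,\dots,\omega_p\in[0,1)$ such that the unit vectors
$$c_\ell=p^{-1/2}\big(\mathrm e^{2\pi\mathrm i\omega_j\ell}\big)_{j=1}^p\in\mathbb R^{2p},\qquad\ell\in\mathbb Z,$$
satisfy $|c_\ell^Tc_{\ell'}|\le\delta$ whenever $0<|\ell-\ell'|\le N'$. Without the running-time requirement, $p$ can be taken of order $\log N'$.

*Proof.* List the fractions $a/q$ with $0\le a<q$, for each of the first $k$ primes $q$. The list has at least $k^2/2$ entries. For $0<\ell\le N'$, the sum of $\mathrm e^{2\pi\mathrm i\omega\ell}$ over the list equals the sum of those primes that divide $\ell$. By Chebyshev's bound on the $k$th prime, this is $O(k\log k\log N')$. Thus $k=O(\log^2N')$ suffices. Repeating the list makes its length a square.

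For the last claim, draw the $\omega_j$ independently and uniformly from the multiples of $1/(N'+1)$ in $[0,1)$. Then apply Hoeffding's inequality and a union bound. ∎

### B. The Core System

Fix a rule $\Phi$ and an integer $\Gamma\ge2$. Let $J\ge2$ bound both the length of every clause and three times the number of clauses. Put
$$\rho=3\Gamma+3,\qquad L=J(2\rho+2)^{J+1},\qquad R=8\Gamma L .$$
We next choose a large integer $U$, and then a small $\delta$ with $1/\delta$ an integer. In Sections IV-B to IV-D, constants in $O(\cdot)$ depend only on $\Phi,\Gamma,U$. Constants written $C_\delta$ may also depend on $\delta$. None depends on $W$.

Let $Q$ be the number of literals per round, and put $N=W/\delta+W^4$. Number the literals of round $i$ by $Qi,\dots,Qi+Q-1$. Apply Lemma 2 with $N'=Q(N+W)$.

The core state is $\zeta=(\xi,v,\alpha)$, where $\xi=(y,w)\in\mathbb R^{2p}\times\mathbb R$, $v=(\mu,g)\in\mathbb R^J\times\mathbb R$ and $\alpha\in\mathbb R$. It starts at zero and obeys
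$$\begin{aligned}
\dot\xi&=u_\xi-\Theta_\xi y+(0,d_w)+\Delta_\xi,\\
\dot v&=-\delta v+\delta(R/U)(u_v-\Theta_vy)+\Delta_v,\\
\dot\alpha&=-\delta\alpha+2\delta d_\alpha+\Delta_\alpha .
\end{aligned} \tag{3}$$
The input is $u=(u_\xi,u_v)$ with $u_\xi=(u_y,u_w)$. The unknown matrix $\Theta$ has row blocks $\Theta_\xi$ and $\Theta_v$, and $\theta^T$ denotes its row in the equation for $w$. The perturbation $\Delta$ will account for the embedding in Section IV-C.

Each round contains $P$ *pulses* of duration 6. A pulse gives a weight $a_\ell$ to each of its literals. The pulses occur in the following order.

| Pulse | Literals | Weights |
|---|---|---|
| write | $\mathsf S_i$ | $\mathrm e^{-\delta t}$ |
| write | $\mathsf E_i$ | $\mathrm e^{-t/T_1}$ |
| write | $\mathsf O_i$ | $1+\alpha$ |
| write | $\neg\mathsf O_i$ | $1-\alpha$ |
| one write per player bit | the bit and its negation | $\mu_1,\ 1-\mu_1$ |
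| one test per clause | its $k$ distinct literals | $\mu_1,\dots,\mu_{k-1},\ 1-\sum_{j<k}\mu_j$ |

A round lasts $T_0=2\pi P\delta^{-2}$, and $T_1=64WP\delta^{-2}$. The first pulse starts the round. The two opponent pulses are adjacent. All other consecutive pulses of a round are separated by gaps of length $\delta^{-2}$, and a longer gap completes the round.

Put
$$b(t)=(1,\mathrm e^{-\delta t},\mathrm e^{-t/T_1}),\qquad\beta=(b,v,\alpha).$$
In each pulse, the vector $\bar y=\sum_\ell a_\ell c_\ell$ is linear in $\beta$. Let $s\in[0,6]$ be the time since the pulse began. Let $\phi,\psi,\chi$ be the piecewise linear functions with these values at $s=0,1,\dots,6$:
$$\phi:\ 0,1,1,1,1,0,0;\qquad\psi:\ 0,0,0,1,0,0,0;\qquad\chi:\ 0,0,0,1,2,1,0 .$$
Define a matrix function $Y(t)$ by
$$Y(t)\beta=\begin{cases}(\phi\bar y,\ 0)&\text{in a write},\\ (\phi\bar y,\ (U-\rho)\psi-g\chi)&\text{in a test},\\ 0&\text{in a gap}.\end{cases} \tag{4}$$
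It is Lipschitz, with $\|Y\|,\|\dot Y\|=O(1)$. The tracking error is $e=(e_y,e_w)=\xi-Y\beta$.

In a test, $w$ must rise and then fall at nearly the largest speed the input allows. This is possible only if the slow variable $g$ has been set close to $\theta^T\bar y$ in advance.

**Lemma 3.** Suppose the player can avoid failure forever when $N_0=W$. There is a causal law, independent of $\Theta$, that gives
$$\|u\|\le U-1,\qquad\|e\|=O(\delta),\qquad\|\zeta\|=O(1)$$
on every initial interval on which
$$\|\Theta\|\le2\Gamma L,\qquad|d_w|,|d_\alpha|\le\Gamma,\qquad\Delta=\Delta_1+\dot\Delta_2,\qquad\|\Delta_1\|,\|\Delta_2\|\le\delta^2 .$$
If $\Theta$ is known, a time-varying affine state feedback gives the same bounds, with no assumption on the game.

*Proof.* Apply
$$u_\xi=\dot Y\beta-e/\delta .$$
Set $u_v=0$ during pulses. In each gap set $u_v=(U/R)v^*$, where the target $v^*=(\mu^*,g^*)$ is specified below and satisfies $\|v^*\|\le1+2\Gamma L\le R/2$.

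*Tracking.* We have $|\alpha|\le2\Gamma+1$. As long as $\|e\|\le1$ and $\|v\|\le R$, the norm of $y$ is bounded independently of $U$ and $\delta$. Also, $\dot\beta$ is the sum of an $O(\delta)$ term and the derivative of an $O(\delta^2)$ term. Variation of constants and integration by parts give
$$-\frac{e(t)}\delta=\int_0^t\frac{\mathrm e^{-(t-t')/\delta}}{\delta}\big[\Theta_\xi y-(0,d_w)\big](t')\,dt'+O(\delta). \tag{5}$$
Thus $e=O(\delta)$, and $y=O(\delta)$ in gaps. At most 12 time units of pulses separate successive gaps, so $\Theta_vy$ contributes $O(\delta)$ to $v$. So does $\Delta_v$. Hence $\|v\|\le R/2+O(\delta)$, and neither provisional bound is ever reached. Moreover, $v=v^*+O(\delta)$ throughout the pulse that follows a gap.

*Writes.* The controller declares $\mathsf O_i$ true if $\alpha\ge0$ when its pulse starts. It selects its own bits by the winning strategy. Before writing a bit, it chooses $\mu^*$ to give weight 1 to the true literal. Unspecified targets are zero.

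Every true literal $\ell$ is then written with $y=a_\ell c_\ell+O(\delta)$ on $1\le s\le4$, where $a_\ell\ge1/2$ is its weight at $s=0$. This includes $\mathsf E_i$ for $i\le W$, since $(W+1)T_0/T_1<\log2$. The controller records
$$\hat g_\ell=a_\ell^{-1}\int_2^3u_w\,ds,$$
clipped to $[-2\Gamma L,2\Gamma L]$. Since $w=O(\delta)$ in a write, (3) gives
$$|\hat g_\ell-\theta^Tc_\ell|\le2\Gamma+O(\delta).$$

*Tests.* Before a test, the controller picks a true literal $\ell$ of the clause. It chooses $\mu^*$ to put all the weight on $\ell$, and sets $g^*=\hat g_\ell$. For $2<s<4$, equations (4) and (5) give
$$|u_w|\le U-\rho+|g-\theta^Tc_\ell|+\Gamma+O(\delta)\le U-2 .$$
At all other times $|u_w|\le C_1$, and at all times $\|u_y\|\le C_1$. For small $\delta$, the constant $C_1$ does not depend on $U$. Therefore
$$\|u\|\le\max\Big\{\sqrt{(U-2)^2+C_1^2},\ U/2+2C_1\Big\}\le U-1$$
for large $U$.

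If $\Theta$ is known, always select the first literal $\ell$ of a pulse and use $g^*=\theta^Tc_\ell$. The targets then depend only on time. ∎

### C. Realization with One Time-Invariant State Constraint

We enforce the requirement $e\approx0$ with a bank of oscillators. A large rotating state component turns the Euclidean ball into a rapidly moving half-space constraint on the other components.

**Lemma 4.** For every integer $\Omega\ge C_\delta$, one can compute in polynomial time rational matrices $G=-G^T$ and $H$, and a rational vector $\gamma^0(0)$ of dimension at most $C_\delta p$, with the following properties. The eigenvalues of $G$ have modulus at least $\Omega/2$, and $\|H\|\le C_\delta$. The signal $\gamma^0(t)=\mathrm e^{Gt}\gamma^0(0)$ has constant norm in $[1,C_\delta]$. For all $t,\xi,\beta$,
$$F:=\gamma^0(t)^TH(\xi,\beta)=\cos(\Omega t)\,\tilde e_w+p^{-1/2}\sum_{k=1}^{2p}\cos(3^k\Omega t)\,\tilde e_{y,k}. \tag{6}$$
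Here $\tilde e=\xi-\tilde Y(t)\beta$, where $\|\tilde Y-Y\|\le\delta$ and $\|\dot{\tilde Y}\|\le C_\delta$.

*Proof.* Passing to the next round adds $Q$ to every literal index. Let $Y_j$ be the row of $Y$ for the $j$th complex coordinate of $y$. Then
$$\sqrt p\,Y_j(t)\,\mathrm e^{-2\pi\mathrm i\omega_jQt/T_0}$$
is $T_0$-periodic, with norm and Lipschitz constant $O(1)$. The same holds for the row of $w$.

Approximate each of these functions within $\delta/2$ by a Fejér mean of order at most $C_\delta$, with coefficients rounded to rationals. This defines $\tilde Y$. Its frequencies are bounded by $C_\delta$, and they are rational because $T_0/2\pi$ is an integer.

Expand the right side of (6) into terms, each a sine or cosine times a linear form. Split every term coming from $\tilde e_w$ into $p$ equal parts. There are then between $p$ and $C_\delta p$ terms, all with frequency at least $\Omega/2$. Each form $p^{-1/2}y_k$ occurs once, and every other form has norm at most $C_\delta/p$.

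Give each term its own planar oscillator of amplitude $p^{-1/2}$. Put $\sqrt p$ times its form in the corresponding sine or cosine row of $H$, and zero in the other row. The rows containing the $y_k$ form an identity block. The remaining rows have Frobenius norm at most $C_\delta$. ∎

Choose large integers $M_1$, $M$ and $\Omega$, in this order and independently of $W$. Put
$$T=7NP\delta^{-2},\qquad\kappa=\frac1{\Omega T},\qquad\bar d=\frac\kappa\Omega,\qquad\bar K=\frac{2L}{M_1},\qquad\bar{\mathcal U}=U .$$
Then $T\ge NT_0+1$, and we may assume $\kappa\le\delta^2$. Choose a rational $\bar{\mathcal X}>0$ with
$$M\sqrt\delta\le\bar{\mathcal X}^2-2M^2\|\gamma^0\|^2\le2M\sqrt\delta . \tag{7}$$

Take (3) with $\Theta$, $d_w$, $d_\alpha$ and $\Delta$ equal to zero, and append
$$\dot{\tilde b}=-\operatorname{diag}(0,\delta,1/T_1)\tilde b,\qquad\dot\gamma=G\gamma,\qquad\dot f=\Omega\big(H(\xi,\tilde\beta)-f\big),$$
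where $\tilde\beta=(\tilde b,v,\alpha)$. Initially $\tilde b=b(0)$, $\gamma=M\gamma^0(0)$ and $f=H(\xi,\tilde\beta)$. In the coordinates
$$x=\Big(M_1y,\ \bar d\,w,\ v,\ \frac{\bar d}{2\delta}\alpha,\ \tilde b,\ \gamma,\ \gamma+f\Big), \tag{8}$$
this is a system $\dot x=A_0x+Bu$, and $B$ has full column rank.

The system is block triangular in the original coordinates, with spectrum in the closed left half-plane. Hence $A_r=A_0-\kappa I$ is Hurwitz. This defines an instance $\mathcal I_W$, computable in time polynomial in $\log W$.

In this instance, the disturbance components in the second and fourth blocks of (8) are $\bar d\,d_w$ and $\bar d\,d_\alpha$. Below, $o(1)$ denotes a quantity that tends to zero as $\Omega\to\infty$, with the earlier constants fixed, uniformly in $W$ and in the times considered. Put $\lambda=\mathrm e^{-\kappa t}$.

**Lemma 5.** There is a rational $\varepsilon_0\in(0,1)$, independent of $W$, with the following property. If the player can avoid failure forever when $N_0=W$, then $\mathcal I_W[\varepsilon_0,\Gamma]$ is feasible. In all cases, each plant of $\mathcal I_W[\varepsilon_0,\Gamma]$ has its own admissible time-varying affine state feedback.

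*Proof.* Use the corresponding law of Lemma 3. The closed loop is an affine differential equation between decision times, so it is well posed. Since $\bar d/\kappa=1/\Omega$, for all $t\ge0$ we have
$$\gamma=\lambda M\gamma^0+o(1),\qquad\tilde b=\lambda b+o(1).$$

Let $C_2$ be the bound on $\|\zeta\|$ in Lemma 3. As long as $\|\zeta\|\le C_2+1$, we have $\|f\|\le C_\delta$. Let $\Theta$ be $M_1$ times the first column block of $K$, so that $\|\Theta\|\le2\Gamma L$.

The vector $Kx-\Theta y$ is the sum of a term of norm at most $C_\delta/M_1$ and a bounded constant matrix times $\lambda M\gamma^0$. The latter signal is the derivative of
$$(G-\kappa I)^{-1}\lambda M\gamma^0=o(1).$$
The remaining contributions to $\Delta$ are $-\kappa\zeta$ and the disturbances on $y$ and $v$. These are $o(1)$. For large $M_1$ and $\Omega$, Lemma 3 applies and gives $\|\zeta\|\le C_2$. It therefore applies for all time.

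The derivative of $(\xi,\tilde\beta)$ is now bounded independently of $\Omega$ and $W$, so $f=H(\xi,\tilde\beta)+o(1)$. By (6), $|F|\le\sqrt3\,\|\tilde e\|=O(\delta)$. Consequently,
$$\begin{aligned}
\|x\|^2&\le2\|\gamma\|^2+2\gamma^Tf+C_\delta M_1^2\\
&\le2M^2\|\gamma^0\|^2-(2M^2-C_\delta M)(1-\lambda)+O(M\delta)+C_\delta M_1^2+o(1).
\end{aligned}$$
For small $\delta$ and then large $M$ and $\Omega$, (7) yields $\|x\|^2\le\bar{\mathcal X}^2-M\sqrt\delta/2$. Since $\bar{\mathcal X}\le C_\delta M$ and $\|u\|\le U-1$, both relative margins are bounded below independently of $W$. ∎

### D. What Every Admissible Controller Must Do

Fix any admissible controller for $\mathcal I_W$. Call a run *simple* if two conditions hold:

- The only possibly nonzero entry of $Kx$ is $\theta^Ty$, in the channel of $w$, with $\|\theta\|\le2L$.
- The only disturbances are $d_w$ and $d_\alpha$, each bounded by $1/2$.

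These parameters and disturbances are allowed in $\mathcal I_W$.

**Lemma 6.** During the first $N$ rounds of a simple run, $\beta=O(1)$, $\dot\beta=O(\delta)$, and
$$|e_w|+\sup_\ell|c_\ell^Te_y|=O(\sqrt\delta).$$

*Proof.* Here $\Delta=-\kappa\zeta$, $\gamma=\lambda M\gamma^0$ and $\tilde b=\lambda b$. The input constraint gives $\|v\|\le R$, and $|\alpha|\le1$. This proves the bounds on $\beta$.

The state constraint bounds $y$ and $f$. The state $w$ starts at zero and satisfies $\dot w=-\kappa w+(\text{a bounded term})$, so $\dot w$ is bounded too. Thus $\dot\xi$ and $\dot{\tilde e}$ are bounded independently of $\Omega$ and $W$, and $f=H(\xi,\tilde\beta)+o(1)$.

On $[0,T]$ we have $\lambda=1-o(1)$. Since $\bar{\mathcal X}^2\ge2\|\gamma\|^2+2\gamma^Tf$, equation (7) gives $F\le\sqrt\delta+o(1)$ there.

Fix $t\le NT_0$. Put $\sigma_0=\tilde e_w(t)$ and $\sigma_k=p^{-1/2}\tilde e_{y,k}(t)$. Over $[t,t+2\pi/\Omega]$, the vector $\tilde e$ changes by $o(1)$. Hence (6) implies
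$$\sum_{k=0}^{2p}\sigma_k\cos(3^k\vartheta)\le2\sqrt\delta\qquad\text{for all }\vartheta .$$
Multiply by the classical Riesz product $\prod_k(1+\operatorname{sgn}(\sigma_k)\cos3^k\vartheta)$ and average over $\vartheta$. The product is nonnegative. By uniqueness of balanced ternary expansions, its mean is 1 and its coefficient of $\cos3^k\vartheta$ is $\operatorname{sgn}\sigma_k$. We obtain
$$\sum_k|\sigma_k|\le4\sqrt\delta .$$
The coordinates of $c_\ell$ have modulus at most $p^{-1/2}$, and $e-\tilde e=O(\delta)$. The claim follows. ∎

Call a simple run *nominal* if $\theta=0$ and $d_w=0$. In a nominal run, read a player bit as true exactly when $\mu_1>1/2$ at the start of its write. Call a literal *unsupported* in any of the following cases:

- It belongs to a negative round.
- It is a timer or opponent literal whose weight has modulus at most $\sqrt\delta$ at the start of its write.
- It is a player literal that is read as false.

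**Lemma 7.** In the first $N$ rounds of a nominal run, no test consists entirely of unsupported literals.

*Proof.* Consider vectors $\theta$ that are combinations of at most two vectors $c_\ell$, with coefficients bounded by $L$. Call such a vector *hidden until* $t_0$ if $|\theta^Ty|\le1/2$ on $[0,t_0]$ in the nominal run.

*Step 1: hidden vectors are small in every tested direction.* Suppose $\theta$ is hidden until the start $t_0$ of a test. Let $\bar y$ and $g$ denote their values at $t_0$.

By (2), the history is also a run of each plant $\pm\theta$, with $d_w=\pm\theta^Ty$. Continue both runs with zero disturbance. They are simple, and share the same $\bar y$ and $g$. Lemma 6, together with (3) and (4), gives
$$\int_2^3u_w\,ds=U-\rho-g\pm\theta^T\bar y+O(\sqrt\delta)\le U,$$
$$\int_3^4u_w\,ds=-U+\rho-g\pm\theta^T\bar y+O(\sqrt\delta)\ge-U .$$
Thus $|{\pm\theta^T\bar y}-g|\le\rho+O(\sqrt\delta)$ for both signs, and
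$$|\theta^T\bar y|\le\rho+O(\sqrt\delta). \tag{9}$$
By Lemma 6, the nominal run has $|\theta^Ty|\le\rho+1$ throughout this test. Therefore $\theta/(2\rho+2)$ is hidden until its end.

*Step 2: an unsupported literal leaves a large vector hidden.* Suppose a test consists of unsupported literals. Its weights sum to 1, so some literal $\ell$ has weight at least $1/J$ when it starts.

If $\ell$ is a player literal of a nonnegative round, let $\bar\ell$ be its negation and $a\le1/2$ its weight at the start of its write. Put
$$\theta_*=L\Big(c_\ell-\frac a{1-a}c_{\bar\ell}\Big).$$
Here $|a/(1-a)|\le1$. The literal $\bar\ell$ is read as true, so it does not occur in the test. In the other cases put $\theta_*=Lc_\ell$.

By Lemmas 2 and 6, $\theta_*^Ty=O(\sqrt\delta)$ at all times outside tests that involve the variable of $\ell$. In the write of $\ell$, this holds because its weight is small or because the two terms of $\theta_*$ cancel. In the other pulses it follows from near-orthogonality, and in gaps from $y=e_y$.

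A variable of a given round occurs in at most $J$ tests. Applying Step 1 successively to the earlier ones shows that $\theta_*/(2\rho+2)^J$ is hidden until the test under consideration. By (9),
$$|\theta_*^T\bar y|\le(\rho+1)(2\rho+2)^J .$$
But the choice of $\ell$ gives $\theta_*^T\bar y\ge L/J-O(\delta)=(2\rho+2)^{J+1}-O(\delta)$. This is a contradiction for small $\delta$. ∎

### E. Complexity of Feasibility

**Theorem 2.** Let $\mathcal L$ be the EXPSPACE-complete language of Lemma 1. For every integer $\Gamma\ge2$, there are a constant $\varepsilon_0>0$ and a polynomial-time map from words $\mathsf s$ to multi-input instances $\mathcal I$ satisfying Assumptions 1–2, such that:

- **P4:** If $\mathsf s\in\mathcal L$, then $\mathcal I[\varepsilon_0,\Gamma]$ is feasible.
- **P5:** If $\mathsf s\notin\mathcal L$, then $\mathcal I$ is infeasible.
- **P6:** In both cases, each plant of $\mathcal I[\varepsilon_0,\Gamma]$ has its own admissible time-varying affine state feedback.

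In particular, FEAS is EXPSPACE-complete, even with $\varepsilon$ fixed at $\varepsilon_0$.

*Proof.* Use the rule and the integer $W$ of Lemma 1, and take $\mathcal I=\mathcal I_W$. Lemma 5 gives P4 and P6.

Suppose $\mathsf s\notin\mathcal L$ and an admissible controller exists. Set $N_0=W/\delta$, and build a nominal run one round at a time. Read the player's bits from the run. Throughout round $i$, apply $d_\alpha=1/2$ if the opponent's winning strategy makes $\mathsf O_i$ true, and $d_\alpha=-1/2$ otherwise.

At the opponent pulses $\alpha=\pm1+O(\delta)$, so the false opponent literal has weight $O(\delta)$. The weight of $\mathsf S_i$ for $i>0$ is at most $\mathrm e^{-\delta T_0}$. The weight of $\mathsf E_i$ for $i>N_0$ is at most $\mathrm e^{-\pi/(32\delta)}$. For small $\delta$, every false literal is therefore unsupported.

The opponent forces a clause to fail in the first $N_0+W^4=N$ rounds. This contradicts Lemma 7 and proves P5. Membership in EXPSPACE is Theorem 1. ∎

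**Corollary 1.** Fix $\Gamma$ and $\varepsilon_0$ as in Theorem 2. Every sufficient feasibility condition that can be checked in polynomial space rejects infinitely many instances $\mathcal I$ for which $\mathcal I[\varepsilon_0,\Gamma]$ is feasible.

*Proof.* Otherwise, the condition and a finite table would decide $\mathcal L$ in polynomial space. The space hierarchy theorem gives PSPACE $\ne$ EXPSPACE. ∎

**Remark 3.** Solvability of a system of real polynomial inequalities is decidable in polynomial space [18]. Corollary 1 therefore covers Riccati conditions and linear or bilinear matrix inequalities generated from the data in polynomial time. Since $\Gamma$ is arbitrary, it is also EXPSPACE-hard to approximate the largest tolerable disturbance bound within any fixed factor.

### F. Order of Adaptive Controllers

A *continuous controller of order $q$* has the form
$$\dot\eta=F_1(t,x,\eta),\qquad u=F_2(t,x,\eta),\qquad\eta\in\mathbb R^q,$$
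with $\eta(0)$ fixed. We require the closed-loop solution $(x,\eta)$ to be unique and, at each time, to depend continuously on $d$ in the supremum norm. This covers gradient, least-squares and barrier-based laws whose right-hand sides are locally Lipschitz along their runs.

**Theorem 3.** For every integer $\Gamma\ge2$, there are constants $c,\varepsilon_0>0$ and multi-input instances $\mathcal I$ of arbitrarily large order $n$ with the following properties. The instance $\mathcal I[\varepsilon_0,\Gamma]$ is feasible, and each of its plants has its own admissible time-varying affine state feedback. No continuous controller of order less than $2^{cn}$ is admissible even for $\mathcal I$.

*Proof.* Give the player one bit $\mathsf X_i$ per round, and use the clauses
$$\mathsf E_i\vee\neg\mathsf O_{i-W}\vee\mathsf X_i,\qquad\mathsf E_i\vee\mathsf O_{i-W}\vee\neg\mathsf X_i .$$
For $N_0=W$, the player avoids failure by copying $\mathsf O_{i-W}$, so Lemma 5 applies. By the last claim of Lemma 2, we may take $n$ of order $\log W$.

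Suppose a continuous admissible controller has $n+q<W$. For each $a$ on the boundary of $[-1,1]^W$, consider the nominal run with $d_\alpha=a_j/2$ in round $W/\delta+j$, for $1\le j\le W$, and $d_\alpha=0$ otherwise.

The value of $(x,\eta)$ at the end of round $W/\delta+W$ is continuous in $a$. By the Borsuk–Ulam theorem, a continuous map from a $(W-1)$-sphere to $\mathbb R^{W-1}$ takes equal values at some antipodal pair. Hence the runs for some $a$ and $-a$ coincide from that time onward. After exchanging them if necessary, $a_j=1$ for some $j$.

In round $i=W/\delta+W+j<N$, both runs give the same value of $\mathsf X_i$, and $\mathsf E_i$ is unsupported. If $\mathsf X_i$ is false, all literals of the first clause are unsupported in run $a$. If it is true, all literals of the second clause are unsupported in run $-a$. Both cases contradict Lemma 7. Thus $q\ge W-n\ge2^{cn}$ for a suitable $c$ and large $W$. ∎

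**Remark 4.** Theorem 3 is a lower bound only. The controller that establishes feasibility is the switching law of Lemma 3.

## V. Conclusion

For the matched, norm-bounded uncertainty model of constrained MRAC, deciding feasibility up to a margin is EXPSPACE-complete. The known-parameter and time-varying versions lie in EXPTIME. Unless these two classes coincide, the possibility of learning makes the feasibility question strictly harder. Unconditionally, every efficiently verifiable sufficient condition, and every family of continuous adaptive laws of polynomial order, misses instances that are feasible with a fixed margin.

These are worst-case results. The constructed plants have many inputs, widely separated time scales and a nonzero initial state, and $\varepsilon_0$ is very small. We do not settle the complexity for single-input plants, for zero initial state, or for large relaxations of the state and input bounds.
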